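\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ket}[1]{\vert #1 \rangle}
\newcommand{\size}[1]{\vert #1 \vert}
\newcommand{\Complex}{\mathbb{C}}
\newcommand{\Integers}{\mathbb{Z}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\sfA}{\mathsf{A}}
\newcommand{\sfB}{\mathsf{B}}
\newcommand{\sfC}{\mathsf{C}}
\newcommand{\sfD}{\mathsf{D}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\End}{End}

\begin{document}
\sloppy

\title{\Large\textbf{Exact Conditions for Perfect Single-Use Quantum Network\\
Communication with Two Sources or on a Ring}}
\author{Claude}
\date{Autonomous unpublished manuscript}
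\maketitle

\begin{abstract}
This paper asks when a network can carry one $d$-dimensional quantum system
from each source to its target, exactly and with certainty. Every edge carries
one such system, classical communication is free, and no entanglement is shared
beforehand. It is proved that, unless $d$ is a perfect square, every protocol
obeys a parity condition known from the theory of edge-disjoint paths. For two
source-target pairs in any network, and for any number of pairs on a ring, this
gives the full answer: the task is possible if and only if the cut condition
holds and either $d$ is a perfect square or the parity condition holds. It is
also proved that, on networks of combination type, the cat states used by
Kobayashi, Le~Gall, Nishimura, and R\"otteler can be prepared exactly, even with
small probability, only if a classical multi-cast code with alphabet size $d$
exists.
\end{abstract}

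\section{Introduction}

Let $G=(V,E)$ be a network in which each edge can transmit one $d$-dimensional
quantum system, or \emph{qudit}, without noise. The nodes start with no shared
entanglement and may exchange classical messages at no cost. Each node of a set
$S=\{s_1,\ldots,s_k\}$ holds one qudit of an unknown state. An ordered list
$t_1,\ldots,t_k$ is chosen from a set $T$ of targets, and the qudit of $s_i$ has
to arrive at $t_i$. No error is tolerated, and each edge may be used once.

Two cases are immediate. The task is impossible if some cut separates more pairs
$(s_i,t_i)$ than it has edges, and it is possible if the pairs are joined by
edge-disjoint paths. Kobayashi, Le~Gall, Nishimura, and
R\"otteler~\cite{KLNR:a} gave a further sufficient condition. If classical
multi-cast from $S$ to $T$ is feasible, they simulate a linear code to share cat
states, from which any list of targets can be served. The dimension $d$ is then
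the size of the field of the code, and it may have to exceed two.

For the asymptotic rate, coding is now known to be unnecessary on these networks:
multi-cast feasibility implies fractional routing at rate one in the undirected
graph~\cite{CHYZ,LLL}. The distinctive feature of the theorem of~\cite{KLNR:a} is
therefore that it works in a single use, for instance in every large prime
dimension. This leaves two questions. How far can its hypothesis be weakened in a
given dimension? And can the cat states be obtained in a dimension that is too
small for a classical code?

This paper answers the first question for two sources in an arbitrary network,
and for any number of sources on a ring. Call a set of nodes \emph{tight} if the
number of edges leaving it equals the number of pairs it separates. The
\emph{parity condition} asks that, for the intersection of any two tight sets,
these two numbers differ by an even integer. The argument has four steps.
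(i)~Two tight sets divide the network into four parties, which may be assumed to
form a cycle.
(ii)~A protocol that never fails attains equality in one Cauchy--Schwarz
inequality for each of the two sets. The two equalities force the operators of
neighboring parties to commute on their common edge.
(iii)~The space of that edge then splits into two tensor factors. Counting
dimensions shows that the parity condition is necessary, for every network and
every $k$, unless $d$ is a perfect square (Theorem~\ref{th:parity}).
(iv)~For two pairs, and on rings, a protocol is constructed in every case that is
not excluded by this result or by the cut condition (Theorem~\ref{th:exact}).

In these two settings, the set of dimensions in which the task is possible thus
has one of three forms: it is empty, it consists of the perfect squares, or it
contains every dimension. For example, two crossing pairs on a cycle can be
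served in dimensions $4$ and $9$, but in no prime dimension.

The second question is answered for networks of combination type, which give the
standard classical lower bounds on alphabet size. On them, no quantum protocol
prepares the cat states exactly unless a classical code of the same alphabet size
exists (Theorem~\ref{th:cat}). Any protocol that passes through these states
therefore needs $d>\sqrt{2\size{T}}-1$ on some two-source multi-cast networks.

\paragraph{Related work}
The authors of~\cite{KLNR:a} later showed that any classical code for the given
pairs, linear~\cite{KLNR:b} or not~\cite{KLNR:c}, yields a perfect quantum
protocol. These are sufficient conditions. Leung, Oppenheim, and
Winter~\cite{LOW} showed that routing is asymptotically optimal for two pairs when
classical messages make the edges reversible. By Hu's two-commodity
theorem~\cite{Hu}, the cut condition then suffices for two pairs in square
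dimensions, so that part of Theorem~\ref{th:exact} is not new. The closest
impossibility result is due to Akibue and Murao~\cite{AM}, who showed that two
qubits cannot cross on a four-cycle of qubit channels, even probabilistically.
Hahn, Dahlberg, Eisert, and Pappa~\cite{HDEP} excluded crossings in ring graph
states under local Clifford operations and Pauli measurements.
Theorem~\ref{th:parity} covers all non-square dimensions, all networks, and
arbitrary local operations, for protocols that succeed with certainty.

For edge-disjoint paths, the parity condition is the intersection criterion of
Frank~\cite{Frank}. Its sufficiency for routing on rings is known
(see~\cite{FNSST}), and a short derivation is included below. For two pairs it
does not suffice for routing, whose obstructions were described by
Seymour~\cite{Seymour} and Thomassen~\cite{Thomassen}. Wang and Shroff~\cite{WS}
characterized classical coding for two pairs in directed acyclic networks.
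Splitting a shared space by means of commuting algebras is an idea used
in~\cite{BV,GNVW}. The classical facts on alphabets used in
Corollary~\ref{cor:cat} come from~\cite{DFZ,RL}.

\section{Preliminaries}

\subsection{Quantum Information}

Write $\ket{\Phi_n}=\sum_{a=0}^{n-1}\ket{a}\ket{a}$ for the unnormalized
maximally entangled state of dimension $n\ge1$. Throughout, $d\ge2$, and
$\Vert\cdot\Vert$ is the Frobenius norm.

By teleportation~\cite{BBC}, one use of a $d$-dimensional channel in either
direction is equivalent to one shared copy of $\ket{\Phi_d}$. Copies of
$\ket{\Phi_n}$ on the edges of a path can be turned into one copy between its
ends, which is called \emph{entanglement swapping}.

\begin{definition}[Separable Operations]
A \emph{separable operation} is a finite family of product operators
$K=\bigotimes_v K_v$, with one factor for each party, such that
$\sum_K K^\dagger K=I$. It \emph{converts} $\ket{\psi}$ into $\ket{\phi}$ if
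$K\ket{\psi}$ is a multiple of $\ket{\phi}$ for every $K$ in the family.
\end{definition}

Every protocol made of local operations and classical communication (LOCC) is a
separable operation, and so is every limit of such protocols~\cite{CLMOW}. The
impossibility results below are proved for separable operations, while the
protocols constructed are LOCC.

\subsection{Convention on Networks and Cuts}

Networks are finite undirected multigraphs, with integral capacities represented
by parallel edges. An \emph{instance} is a network together with pairs
$(s_1,t_1),\ldots,(s_k,t_k)$ of nodes, called \emph{terminals}. Terminals may
coincide, and a path may consist of a single node.

An instance is \emph{solvable in dimension $d$} if LOCC can convert one copy of
$\ket{\Phi_d}$ on every edge into one copy of $\ket{\Phi_d}$ on every pair. By
teleportation, this is equivalent to perfect transmission with one use of each
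edge. In particular, exchanging $s_i$ and $t_i$ does not affect solvability.

For $X\subseteq V$, let $c(X)$ be the number of edges, and $h(X)$ the number of
pairs, with exactly one end in $X$. The \emph{surplus} of $X$ is
$\sigma(X)=c(X)-h(X)$, and $X$ is \emph{tight} if $\sigma(X)=0$.

\begin{definition}[Cut and Parity Conditions]
The \emph{cut condition} holds if $\sigma(X)\ge0$ for all $X\subseteq V$. The
\emph{parity condition} holds if $\sigma(X\cap Y)$ is even for all tight sets $X$
and $Y$.
\end{definition}

The cut condition is necessary in every dimension. Indeed, the initial and final
states have Schmidt ranks $d^{c(X)}$ and $d^{h(X)}$ across $X$, and a product
operator cannot increase the Schmidt rank.

A \emph{ring} is a cycle on at least three nodes in which every edge is replaced
by a nonempty \emph{bundle} of parallel edges. For rings, the following theorem of
Okamura and Seymour~\cite{OS} is used. \emph{If $G$ is drawn in the plane with all
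terminals on the outer face, the cut condition holds, and $\sigma(\{v\})$ is even
for every node $v$, then the pairs are joined by edge-disjoint paths.}

\section{Sending Quantum States across Tight Cuts}

The first lemma treats four parties on a cycle whose two balanced cuts are
saturated. It shows that a conversion is possible only if it can be done by
routing tensor factors around the cycle.

\begin{lemma}\label{lem:cycle}
Let the pairs of parties $\sfD\sfA$, $\sfA\sfB$, $\sfB\sfC$, and $\sfC\sfD$ share
$\ket{\Phi_{n_0}}$, $\ket{\Phi_{n_1}}$, $\ket{\Phi_{n_2}}$, and
$\ket{\Phi_{n_3}}$, respectively, and suppose that $n_0n_2=n_1n_3=pq$. A separable
operation can convert this state into
$\ket{\Phi_p}_{\sfA\sfC}\ket{\Phi_q}_{\sfB\sfD}$ if and only if there are
factorizations $p=p_1p_2$ and $q=q_1q_2$ into positive integers with
\[
n_0=p_2q_1,\qquad n_1=p_1q_1,\qquad n_2=p_1q_2,\qquad n_3=p_2q_2.
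\]
In that case $n_0n_1/p=q_1^2$ is a perfect square.
\end{lemma}

\begin{proof}
Given the factorizations, swap entanglement of dimensions $p_1,p_2,q_1,q_2$ along
$\sfA\sfB\sfC$, $\sfA\sfD\sfC$, $\sfB\sfA\sfD$, and $\sfB\sfC\sfD$, respectively.

Conversely, suppose that a separable operation performs the conversion, and put
$N=pq$. Let $K$ be one of its operators. Each row of a local factor of $K$ can be
read as a matrix indexed by the two input registers of that party. This gives
matrices
\[
A_i\in\Complex^{n_0\times n_1},\quad
B_j\in\Complex^{n_1\times n_2},\quad
C_i\in\Complex^{n_2\times n_3},\quad
D_j\in\Complex^{n_3\times n_0}
\qquad(0\le i<p,\ 0\le j<q).
\]
Comparing output amplitudes gives, for a scalar $\lambda=\lambda_K$,
\begin{equation}\label{eq:trace}
\Tr(A_iB_jC_{i'}D_{j'})=\lambda\,\delta_{ii'}\delta_{jj'}.
\end{equation}
The input has squared norm $N^2$, and its image under $K$ has squared norm
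$N\size{\lambda_K}^2$. Hence $\sum_K\size{\lambda_K}^2=N$.

\medskip\noindent\emph{Two equalities.}
Put $\alpha_K=\sum_{i,j}\Vert A_iB_j\Vert^2$ and
$\gamma_K=\sum_{i,j}\Vert C_iD_j\Vert^2$. Apply $K$ to the vector
\[
\ket{a',a}_{\sfD\sfA}\,\ket{\Phi_{n_1}}_{\sfA\sfB}\,
\ket{b,b'}_{\sfB\sfC}\,\ket{\Phi_{n_3}}_{\sfC\sfD}.
\]
The amplitudes of the result are $(A_iB_j)_{ab}(C_{i'}D_{j'})_{b'a'}$. The squared
norms of the results, summed over $a,a',b,b'$, therefore add up to
$\alpha_K\gamma_K$. There are $n_0^2n_2^2=N^2$ such vectors, each of squared norm
$n_1n_3=N$. Since $\sum_KK^\dagger K=I$, it follows that
$\sum_K\alpha_K\gamma_K=N^3$. On the other hand, (\ref{eq:trace}) and the
Cauchy--Schwarz inequality give
\[
N^2\size{\lambda_K}^2
=\Bigl\vert\sum_{i,j}\Tr\bigl((A_iB_j)(C_iD_j)\bigr)\Bigr\vert^2
\le\alpha_K\gamma_K.
\]
Both sides sum to $N^3$, so equality holds for every $K$. The same argument
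applies after the parties are rotated by one position.

From now on, fix $K$ with $\lambda\neq0$. The two equality cases give nonzero
scalars $\mu$ and $\nu$ such that, for all $i$ and $j$,
\begin{equation}\label{eq:reflect}
C_iD_j=\mu\,B_j^\dagger A_i^\dagger,
\qquad
D_jA_i=\nu\,C_i^\dagger B_j^\dagger.
\end{equation}
Substituting in (\ref{eq:trace}) gives
$N\lambda=\mu\sum_{i,j}\Vert A_iB_j\Vert^2=\nu\sum_{i,j}\Vert B_jC_i\Vert^2$.
Thus $\kappa=\nu/\mu$ is a positive real number.

\medskip\noindent\emph{Commutation.}
Evaluating $C_{i'}D_jA_i$ by each of the identities (\ref{eq:reflect}) gives the
first equation below. The second follows by taking adjoints and exchanging $i$
and $i'$:
\[
B_j^\dagger A_{i'}^\dagger A_i=\kappa\,C_{i'}C_i^\dagger B_j^\dagger,
\qquad
A_{i'}^\dagger A_iB_j=\kappa\,B_jC_{i'}C_i^\dagger.
\]
Consequently,
\[
(A_{i'}^\dagger A_i)(B_jB_{j'}^\dagger)
=\kappa\,B_jC_{i'}C_i^\dagger B_{j'}^\dagger
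=(B_jB_{j'}^\dagger)(A_{i'}^\dagger A_i).
\]
Let $\calA$ be the $*$-algebra on $\Complex^{n_1}$ generated by the identity and
all $A_{i'}^\dagger A_i$. Its commutant $\calA'$ contains all
$B_jB_{j'}^\dagger$.

\medskip\noindent\emph{Factorization.}
By (\ref{eq:trace}), the $N$ matrices $A_iB_j$ are linearly independent, so they
form a basis of $\Complex^{n_0\times n_2}$. In particular, the $A_i$ are linearly
independent, and so are the $B_j$. In the same way, the $D_jA_i$ form a basis of
$\Complex^{n_3\times n_1}$ and the $B_jC_i$ form a basis of
$\Complex^{n_1\times n_3}$. Hence no nonzero vector is annihilated by all $A_i$,
and none by all $B_j^\dagger$.

Suppose that $\calA\cap\calA'$ contains an orthogonal projection $\Pi\neq0,I$.
Choose $i'$ and $j'$ with $A_{i'}\Pi\neq0$ and $B_{j'}^\dagger(I-\Pi)\neq0$. Since
$\Pi$ commutes with both $\calA$ and $\calA'$,
\[
(A_{i'}\Pi)^\dagger\,(A_iB_j)\,\bigl(B_{j'}^\dagger(I-\Pi)\bigr)
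=\Pi\,(A_{i'}^\dagger A_i)(B_jB_{j'}^\dagger)\,(I-\Pi)=0
\]
for all $i$ and $j$. This is impossible, because the outer factors on the left are
nonzero and the $A_iB_j$ span all matrices. Thus $\calA$ has trivial center. By
the structure theorem for finite-dimensional $*$-algebras, there is a unitary
identification $\Complex^{n_1}=L\otimes R$ under which $\calA=\End(L)\otimes I$
and $\calA'=I\otimes\End(R)$. Put $p_1=\dim L$ and $q_1=\dim R$, so that
$n_1=p_1q_1$.

\medskip\noindent\emph{Counting dimensions.}
Let $y$ range over an orthonormal basis of $R$. The $q_1$ subspaces
$\sum_iA_i(L\otimes y)$ of $\Complex^{n_0}$ are mutually orthogonal, because
$A_{i'}^\dagger A_i\in\End(L)\otimes I$. Choose $y$ for which this subspace has
dimension $p_2\le n_0/q_1$. If a linear combination $Z$ of the $A_i$ vanishes on
$L\otimes y$, then so does $Z^\dagger Z\in\End(L)\otimes I$, and therefore $Z=0$.
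The restrictions of the $A_i$ to $L\otimes y$ are thus $p$ linearly independent
maps from a space of dimension $p_1$ to one of dimension $p_2$. Hence
$p\le p_1p_2$.

The same argument for the $B_j^\dagger$, with $L$ and $R$ exchanged, gives an
integer $q_2\le n_2/p_1$ with $q\le q_1q_2$. Therefore
\[
pq\le(p_2q_1)(p_1q_2)\le n_0n_2=pq.
\]
Equality must hold throughout, so $p=p_1p_2$, $q=q_1q_2$, $n_0=p_2q_1$, and
$n_2=p_1q_2$. Finally, $n_3=pq/n_1=p_2q_2$.
\end{proof}

Any two tight sets of any instance can be reduced to this situation.

\begin{theorem}\label{th:parity}
Consider an instance on any network with any number of pairs. If it is solvable
in a dimension $d$ that is not a perfect square, then it satisfies the parity
condition.
\end{theorem}

\begin{proof}
Let $X$ and $Y$ be tight. Merge the nodes into four parties, some of which may be
empty:
\[
\sfA=X\cap Y,\qquad \sfB=X\setminus Y,\qquad
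\sfC=V\setminus(X\cup Y),\qquad \sfD=Y\setminus X.
\]
Drop the edges and pairs that lie inside one party. The resulting instance is
solvable, and every union of parties keeps its surplus. Arrange the parties in the
cyclic order $\sfA,\sfB,\sfC,\sfD$. For three consecutive parties $u,v,w$, in
either direction, consider two modifications:
\begin{itemize}
\item replace an edge $uw$ by two edges $uv$ and $vw$;
\item replace a pair with ends $u,v$ by a pair with ends $u,w$, and add an edge
$vw$.
\end{itemize}
Both preserve solvability. In the first case $v$ swaps entanglement before the old
protocol is run, and in the second case it does so afterwards. Each modification
raises the surplus of a set by two if the set separates $v$ from both $u$ and $w$,
and otherwise leaves it unchanged. Since $X$ and $Y$ each separate any two
opposite parties, they remain tight. The parity of $\sigma(\sfA)$ is also
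preserved.

After finitely many modifications, all edges join neighboring parties and all
pairs join opposite parties. This is the setting of Lemma~\ref{lem:cycle}, with
all dimensions powers of $d$. Tightness of $X$ and $Y$ says that
$n_0n_2=n_1n_3=pq$. Thus $d^{\sigma(\sfA)}=n_0n_1/p$ is a perfect square, and so
$\sigma(\sfA)$ is even.
\end{proof}

Three kinds of protocol, all of them known, are enough for the converse.

\begin{description}
\item[Routing]
If the pairs are joined by edge-disjoint paths, each qudit is sent along its path.
This works in every dimension.

\item[Routing of halves]
If $d=m^2$, a qudit consists of two systems of dimension $m$. It is then enough to
join each pair by two paths so that every edge is used at most twice in total.

\item[Butterfly coding]
For $k=2$, a \emph{butterfly} consists of nodes $u,w$ and seven edge-disjoint
paths with ends
\[
s_1u,\quad s_2u,\quad uw,\quad wt_1,\quad wt_2,\quad s_1t_2,\quad s_2t_1.
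\]
It gives a protocol in every dimension~\cite{KLNR:a,KLNR:b}. On a basis state
$\ket{a_1,a_2}$ with $a_1,a_2\in\Integers_d$, controlled additions let the seven
paths carry $a_1$, $a_2$, $a_1+a_2$, $a_1+a_2$, $a_1+a_2$, $a_1$, and $a_2$. Each
$t_i$ computes $a_i$ in a new register. All other registers hold linear forms in
$a_1,a_2$ and are measured in the Fourier basis. This leaves a phase
$\omega^{b_1a_1+b_2a_2}$, where $\omega$ is a $d$th root of unity and $b_1,b_2$
are known. Each target removes its own factor.
\end{description}

The next lemma shows that these protocols cover every case of two pairs.

\begin{lemma}\label{lem:graph}
Let $G$ be connected and without bridges, and suppose that the pairs $(s_1,t_1)$
and $(s_2,t_2)$ are not joined by edge-disjoint paths.
\begin{enumerate}
\item[\textup{(a)}] There are four edge-disjoint paths: $P_S$ from $s_1$ to $s_2$,
$P_T$ from $t_2$ to $t_1$, $Q_1$ from $s_1$ to $t_2$, and $Q_2$ from $s_2$ to
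$t_1$.
\item[\textup{(b)}] If the parity condition holds, then $G$ contains a butterfly,
possibly after $s_2$ and $t_2$ are exchanged.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The hypothesis implies $s_1\neq t_1$. By Menger's theorem there are two
edge-disjoint paths $P$ and $P'$ from $s_1$ to $t_1$. Delete their edges, and let
$F$ and $F'$ be the components of the remaining graph that contain $s_2$ and
$t_2$. Each contains a node of $P$ or $P'$, since $G$ is connected. If both met
$P$, then $F\cup P\cup F'$ would contain a path from $s_2$ to $t_2$ that is
edge-disjoint from $P'$. Similarly, they do not both meet $P'$. We may therefore
assume that $F$ meets only $P$ and that $F'$ meets only $P'$. In particular,
$F\neq F'$.

Take two edge-disjoint paths from $s_2$ to $s_1$, and stop each at its first node
on $P\cup P'$. The two initial segments lie in $F$. They end at nodes $a$ and $b$
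of $P$, named so that $a$ does not come after $b$. Let $P_S$ follow $P$ from $s_1$
to $a$ and then the segment from $a$ to $s_2$. Let $Q_2$ follow the other segment
from $s_2$ to $b$ and then $P$ to $t_1$. The same construction for $t_2$, inside
$F'\cup P'$, gives $Q_1$ and $P_T$.

(b) Delete the edges of $P_S$ and $P_T$, and regard $Q_1$ and $Q_2$ as a flow in
the remaining graph $G'$. Let $X$ be the set of nodes reachable from a node of
$P_S$ by a path in $G'$ that uses edges of $Q_1$ and $Q_2$ only backwards.

Suppose first that such a path leads from a node $u$ of $P_S$ to a node $w$ of
$P_T$. Augment the flow along it and decompose the result. This gives three
edge-disjoint paths in $G'$ that match the list $(s_1,u,s_2)$ with the list
$(t_2,w,t_1)$ in some order. If the matching does not preserve the order, two of
the paths are inverted: one starts earlier in the first list and ends later in the
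second. Extend that one along $P_S$ to $s_1$ and along $P_T$ to $t_1$. Extend the
other along $P_S$ to $s_2$ and along $P_T$ to $t_2$. The extensions share no edge,
so the two pairs are joined by edge-disjoint paths, contrary to the hypothesis.
Thus the matching preserves the order. The three paths, together with $P_S$ cut at
$u$ and $P_T$ cut at $w$, form a butterfly.

Otherwise, $X$ contains all nodes of $P_S$ and none of $P_T$. By the definition of
$X$, every edge with exactly one end in $X$ belongs to $Q_1$ or $Q_2$ and is
directed out of $X$. There are therefore exactly two such edges, one on each of
these paths, and $X$ is tight.

Now exchange $s_2$ and $t_2$, which exchanges the roles of $(P_S,P_T)$ and
$(Q_1,Q_2)$. If again no butterfly is found, there is a tight set $Y$ that
contains all nodes of $Q_1$ and none of $Q_2$, and whose cut consists of one edge
of $P_S$ and one of $P_T$. Among the four edges of the two cuts, those on $Q_1$
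and $P_S$ have exactly one end in $X\cap Y$, and the other two have none. The only
terminal in $X\cap Y$ is $s_1$. Hence $\sigma(X\cap Y)=2-1$, which violates the
parity condition.
\end{proof}

The main result now follows.

\begin{theorem}\label{th:exact}
Consider an instance with two pairs on an arbitrary network, or with any number of
pairs on a ring.
\begin{enumerate}
\item[\textup{(a)}] If $d$ is a perfect square, the instance is solvable in
dimension $d$ if and only if the cut condition holds.
\item[\textup{(b)}] If $d$ is not a perfect square, it is solvable in dimension
$d$ if and only if the cut and parity conditions both hold.
\end{enumerate}
\end{theorem}

\begin{proof}
Necessity follows from the Schmidt rank bound and Theorem~\ref{th:parity}. It
remains to construct the protocols.

\medskip\noindent\emph{Two pairs.}
By the cut condition, each pair lies in one component. If the two components
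differ, routing applies. So assume that $G$ is connected, and use induction on the
number of edges.

Suppose that $G$ has a bridge. Let $Z$ be a side of it that contains at most two
of the four terminals, counted with multiplicity, and let $v$ be the end of the
bridge outside $Z$. If $Z$ contains two terminals, the cut condition forces them
to form a pair. Both sides are connected, so routing applies. If $Z$ contains at
most one terminal, delete $Z$ and move that terminal, if any, to $v$. The node
sets of the new instance correspond to the node sets of $G$ that do not split
$Z\cup\{v\}$. This correspondence preserves surpluses and intersections, so the
new instance inherits the assumed conditions and is solvable by induction. A path
through $Z$ and the bridge connects $v$ to the original terminal.

Suppose now that $G$ has no bridge and that routing does not apply. If $d$ is a
square, use Lemma~\ref{lem:graph}(a). Send the halves of the first qudit along
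$P_S\cup Q_2$ and $Q_1\cup P_T$, and those of the second along $P_S\cup Q_1$ and
$Q_2\cup P_T$. Each of the four paths is used twice. If $d$ is not a square, use
Lemma~\ref{lem:graph}(b) and butterfly coding.

\medskip\noindent\emph{Rings.}
If $d$ is a square, double every edge and every pair. The Okamura--Seymour theorem
then gives a routing of halves.

Assume next that both conditions hold. Call a node $v$ odd if $\sigma(\{v\})$ is
odd. Modulo two, $\sigma(X)$ is the number of odd nodes in $X$, and $\sigma(V)=0$.
The bundles can therefore be colored with two colors so that the color changes
exactly at the odd nodes. Two distinct bundles $e,f$ divide the ring into two
arcs, whose common surplus is denoted by $\sigma(e,f)$. It is odd exactly when $e$
and $f$ have different colors.

We claim that one of the colors has no two bundles $e,f$ with $\sigma(e,f)=0$.
Otherwise, take such bundles $e,f$ in one color and $e',f'$ in the other. If the
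colors of these four alternate around the ring, two tight arcs intersect in an arc
of odd surplus, contrary to the parity condition. If not, let the cyclic order be
$e,f,e',f'$, and let $Z_1,Z_2,Z_3$ be the arcs from $e$ to $f$, from $f$ to $e'$,
and from $e'$ to $f'$. Checking each pair separately shows that
\[
h(Z_1\cup Z_2)+h(Z_2\cup Z_3)\ge h(Z_1)+h(Z_3),
\]
while the corresponding sums for $c$ are equal. Thus
$\sigma(e,e')+\sigma(f,f')\le0$. Both terms are odd and nonnegative, which is a
contradiction.

Delete one edge from every bundle of the color given by the claim. An arc bounded
by two such bundles had surplus at least two, and an arc bounded by one had
surplus at least one. So all arcs still have nonnegative surplus. The cut
condition follows for all sets, because $c$ is additive and $h$ is subadditive
over the maximal arcs of a set. Every node now has even surplus, and the
Okamura--Seymour theorem gives a routing.
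\end{proof}

For two pairs, the proof uses only searches for bridges and paths. It therefore
finds a protocol or an obstruction in polynomial time. For the task
of~\cite{KLNR:a}, the theorem has the following consequence.

\begin{corollary}\label{cor:task}
Suppose that $\size{S}=2$ or that $G$ is a ring. Perfect transmission in dimension
$d$ from $S$ to every ordered subset of $T$ of size $\size{S}$, with one use of
each edge, is possible if and only if each of the corresponding instances meets
the conditions of Theorem~\ref{th:exact}. In particular, if it is possible in one
non-square dimension, it is possible in all dimensions, including $d=2$.
\end{corollary}

The targets may still be announced after the quantum channels have been used,
since every protocol can begin by sharing $\ket{\Phi_d}$ on each edge. In contrast
to~\cite{KLNR:a}, however, the internal nodes must then keep their registers until
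the announcement.

\section{Sharing Cat States in a Given Dimension}

This section concerns the intermediate resource of~\cite{KLNR:a}, namely the $k$
cat states
\begin{equation}\label{eq:cat}
\sum_{x\in\Integers_d^k}\ket{x_1}_{s_1}\cdots\ket{x_k}_{s_k}
\otimes\bigotimes_{t\in T}\ket{x}_t.
\end{equation}
A network is of \emph{combination type} if it has the following form. Each of the
$k$ sources is joined to a hub by one edge. The hub is joined to each of $n$
relays by one edge. Each target $t$ in a nonempty set $T$ is joined by single
edges to a set $N(t)$ of exactly $k$ relays. Directed away from the sources, every
such network satisfies the min-cut condition for multi-cast.

\begin{theorem}\label{th:cat}
For a network of combination type, with one use of each $d$-dimensional edge and
free classical communication, the following are equivalent.
\begin{enumerate}
\item[\textup{(a)}] The state \textup{(\ref{eq:cat})} can be prepared exactly with
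probability one.
\item[\textup{(b)}] It can be prepared exactly with nonzero probability.
\item[\textup{(c)}] There is a classical multi-cast code, that is, functions
$g_1,\ldots,g_n\colon\Integers_d^k\to\Integers_d$ such that
$x\mapsto(g_i(x))_{i\in N(t)}$ is injective for every $t\in T$.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication from (c) to (a) is the simulation of~\cite{KLNR:a}. Run the code
on the uniform superposition and measure all auxiliary registers in the Fourier
basis. The resulting phase is a known function of $x$, which one target can remove
because it holds all of $x$. Clearly (a) implies (b).

Assume (b). Then some product operator $\bigotimes_vK_v$ maps
$\bigotimes_{e\in E}\ket{\Phi_d}$ to a nonzero multiple of (\ref{eq:cat}). At a
target, $K_t$ is a square matrix of order $d^k$. It is invertible, since the
reduced state of (\ref{eq:cat}) at $t$ has full rank. Applying only the operators
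of the other nodes therefore gives a nonzero multiple of
\[
\ket{\Psi}=\sum_x\ket{x}_S\otimes\bigotimes_{t\in T}\ket{\phi_t^x},
\qquad\ket{\phi_t^x}=K_t^{-1}\ket{x}.
\]
For each $t$, the vectors $\ket{\phi_t^x}$ form a basis.

Fix a relay $i$ whose set $T_i$ of adjacent targets has at least two elements. For
$t\in T_i$, let $\calH_t\cong\Complex^d$ be the register of $t$ on its edge to this
relay. If only the operator of the relay is applied, these registers are left in a
joint pure state with one qudit of the hub. The operators of the other non-target
nodes do not act on the $\calH_t$. Hence the support $W$ of $\ket{\Psi}$ on
$\bigotimes_{t\in T_i}\calH_t$ has dimension at most $d$.

Let $U_t^x$ be the support of $\ket{\phi_t^x}$ on $\calH_t$. Then
\[
\bigotimes_{t\in T_i}U_t^x\subseteq W\quad\text{for every }x,
\qquad
\sum_xU_t^x=\calH_t\quad\text{for every }t\in T_i.
\]
The inclusion follows by projecting the sources on $\ket{x}$, and the equality
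holds because the $\ket{\phi_t^x}$ form a basis. So, for a fixed $t_0\in T_i$, the
space $W$ contains $d$ product vectors $w_b=\bigotimes_{t\in T_i}u_{t,b}$,
$b\in\Integers_d$, whose factors at $t_0$ are linearly independent. They form a
basis of $W$. Since $W$ has full support on every $\calH_t$, the vectors
$(u_{t,b})_b$ form a basis of $\calH_t$ for every $t\in T_i$.

As $\size{T_i}\ge2$, a combination of the $w_b$ with two or more nonzero
coefficients is entangled. The only product vectors in $W$ are thus the multiples
of the $w_b$. It follows that each $U_t^x$ is contained in a finite union of
lines, so it is a line. Hence $\bigotimes_tU_t^x$ is spanned by a single $w_b$.
Define $g_i(x)=b$. On the edge from relay $i$, the vector $\ket{\phi_t^x}$ then
has the tensor factor $u_{t,g_i(x)}$.

Finally, fix a target $t$, and let $m$ be the number of relays adjacent to $t$
alone. Group the values $x$ by the values of the $k-m$ functions already defined
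for $N(t)$. Within a group, the linearly independent vectors $\ket{\phi_t^x}$ have
the same factors on $k-m$ edges. Each group therefore has at most $d^m$ elements.
Choose the functions of the remaining $m$ relays to number the elements within
each group. Doing this for every target proves (c).
\end{proof}

Classical bounds on the alphabet now apply to all quantum protocols for the cat
states. For $k=2$, a network of combination type is described by the graph
$\Gamma$ on the relays whose edges are the sets $N(t)$.

\begin{corollary}\label{cor:cat}
Let $k=2$. If $\Gamma$ is the complete graph on $n\ge2$ relays, exact preparation
of \textup{(\ref{eq:cat})} with nonzero probability requires
$d\ge n-1>\sqrt{2\size{T}}-1$. For $d=2$ and arbitrary $\Gamma$, it is possible if
and only if $\Gamma$ is $3$-colorable, so deciding this is NP-complete.
\end{corollary}

\begin{proof}
For adjacent relays, $(g_i,g_j)$ is a bijection of $\Integers_d^2$, so $g_i$ takes
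each value $d$ times. Let $\Gamma$ be complete and fix $x$. The $n$ sets
$\{y\neq x:g_i(y)=g_i(x)\}$ are disjoint and have $d-1$ elements each. Thus
$n(d-1)\le d^2-1$, which gives $n\le d+1$. Also $2\size{T}=n(n-1)<n^2$. For $d=2$,
there are three partitions of $\Integers_2^2$ into two classes of size two, and
two of them jointly determine $x$ exactly when they differ.
\end{proof}

The bound $d\ge n-1$ is attained by a linear code when $n-1$ is a prime power. On
these same networks, any two targets can be served with qubits by routing through
two different relays. The large dimension is thus a cost of the cat states and not
of the transmission task.

\section{Example: The Butterfly Graph with an Edge Removed}

The example of~\cite{KLNR:a} uses all seven edges of the butterfly graph.
Theorem~\ref{th:exact} determines whether one of them can be spared. Label the
edges as
\[
s_1u,\quad s_2u,\quad uw,\quad wt_1,\quad wt_2,\quad s_1t_2,\quad s_2t_1.
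\]
One ordering of the targets is served by the last two edges. The other consists of
the pairs $(s_1,t_1)$ and $(s_2,t_2)$. Up to symmetry, there are three cases.

If $s_1u$ or $wt_2$ is removed, the set $\{s_1,t_2\}$ separates both pairs and has
only one edge in its cut. The task is then impossible in every dimension.

If $s_1t_2$ is removed, the sets $\{s_1,s_2,u\}$ and $\{s_2,t_1\}$ are tight. Their
intersection $\{s_2\}$ has surplus one, so the parity condition fails.

If $uw$ is removed, the same two sets again violate the parity condition. The
remaining graph is the cycle $s_1,u,s_2,t_1,w,t_2$, which satisfies the cut
condition. For $d=m^2$, each source sends one $m$-dimensional half of its qudit in
each direction around the cycle.

Hence all seven edges are needed if and only if $d$ is not a perfect square. In
particular, no edge can be removed from the qubit example of~\cite{KLNR:a},
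whatever operations are used. Taking $d=2^N$, the six-cycle can send $N$ qubits
per source perfectly, with $N$ qubits per edge, exactly when $N$ is even. The
six-cycle also shows that routability at rate one cannot replace the multi-cast
hypothesis of~\cite{KLNR:a} in any prime dimension.

\section{Conclusions}

In every non-square dimension, perfect single-use protocols satisfy the same
parity condition as edge-disjoint paths. For two pairs and for rings, this
condition and the cut condition are the only obstructions. Every solvable instance
of these two kinds is solved by routing, by routing of halves, or by one
butterfly. On networks of combination type, the cat states can be prepared exactly
in just those dimensions that admit a classical code.

Two questions are not settled here. The first is the exact condition for three or
more pairs in general networks, including whether qubits always suffice under the
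multi-cast hypothesis. The second is whether Theorem~\ref{th:parity} extends to
protocols that succeed only with nonzero probability. Its proof uses certainty of
success to obtain the identities~(\ref{eq:reflect}).

\begin{thebibliography}{99}

\bibitem{AM}
S.~Akibue and M.~Murao.
Network coding for distributed quantum computation over cluster and butterfly
networks.
\emph{IEEE Transactions on Information Theory}, 62(11), 2016.

\bibitem{BBC}
C.~H. Bennett, G.~Brassard, C.~Cr\'epeau, R.~Jozsa, A.~Peres, and W.~K. Wootters.
Teleporting an unknown quantum state via dual classical and
Einstein-Podolsky-Rosen channels.
\emph{Physical Review Letters}, 70(13), 1993.

\bibitem{BV}
S.~Bravyi and M.~Vyalyi.
Commutative version of the local Hamiltonian problem and common eigenspace
problem.
\emph{Quantum Information and Computation}, 5(3), 2005.

\bibitem{CHYZ}
K.~Cai, G.~Han, M.~Yang, and W.~Zang.
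Proof of the Langberg-M\'edard multiple unicast conjecture.
arXiv:2610.33497, 2026.

\bibitem{CLMOW}
E.~Chitambar, D.~Leung, L.~Man\v{c}inska, M.~Ozols, and A.~Winter.
Everything you always wanted to know about LOCC (but were afraid to ask).
\emph{Communications in Mathematical Physics}, 328, 2014.

\bibitem{DFZ}
R.~Dougherty, C.~Freiling, and K.~Zeger.
Linearity and solvability in multicast networks.
\emph{IEEE Transactions on Information Theory}, 50(10), 2004.

\bibitem{Frank}
A.~Frank.
Packing paths in planar graphs.
\emph{Combinatorica}, 10, 1990.

\bibitem{FNSST}
A.~Frank, T.~Nishizeki, N.~Saito, H.~Suzuki, and \'E.~Tardos.
Algorithms for routing around a rectangle.
\emph{Discrete Applied Mathematics}, 40, 1992.

\bibitem{GNVW}
D.~Gross, V.~Nesme, H.~Vogts, and R.~F. Werner.
Index theory of one dimensional quantum walks and cellular automata.
\emph{Communications in Mathematical Physics}, 310, 2012.

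\bibitem{HDEP}
F.~Hahn, A.~Dahlberg, J.~Eisert, and A.~Pappa.
Limitations of nearest-neighbour quantum networks.
arXiv:2202.10886, 2022.

\bibitem{Hu}
T.~C. Hu.
Multi-commodity network flows.
\emph{Operations Research}, 11(3), 1963.

\bibitem{KLNR:a}
H.~Kobayashi, F.~Le~Gall, H.~Nishimura, and M.~R\"otteler.
Perfect quantum network communication protocol based on classical network coding.
arXiv:0902.1299, 2009.

\bibitem{KLNR:b}
H.~Kobayashi, F.~Le~Gall, H.~Nishimura, and M.~R\"otteler.
General scheme for perfect quantum network coding with free classical
communication.
arXiv:0908.1457, 2009.

\bibitem{KLNR:c}
H.~Kobayashi, F.~Le~Gall, H.~Nishimura, and M.~R\"otteler.
Constructing quantum network coding schemes from classical nonlinear protocols.
arXiv:1012.4583, 2010.

\bibitem{LOW}
D.~Leung, J.~Oppenheim, and A.~Winter.
Quantum network communication -- the butterfly and beyond.
arXiv:quant-ph/0608223, 2006.

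\bibitem{LLL}
S.~Liu, Z.~Li, and B.~Li.
When multiple-unicast feasibility is equivalent to single-sink routability.
arXiv:2610.33655, 2026.

\bibitem{OS}
H.~Okamura and P.~D. Seymour.
Multicommodity flows in planar graphs.
\emph{Journal of Combinatorial Theory, Series B}, 31, 1981.

\bibitem{RL}
A.~Rasala Lehman and E.~Lehman.
Complexity classification of network information flow problems.
In \emph{Proceedings of the 15th ACM-SIAM Symposium on Discrete Algorithms}, 2004.

\bibitem{Seymour}
P.~D. Seymour.
Disjoint paths in graphs.
\emph{Discrete Mathematics}, 29, 1980.

\bibitem{Thomassen}
C.~Thomassen.
2-linked graphs.
\emph{European Journal of Combinatorics}, 1, 1980.

\bibitem{WS}
C.-C. Wang and N.~B. Shroff.
Beyond the butterfly -- a graph-theoretic characterization of the feasibility of
network coding with two simple unicast sessions.
In \emph{Proceedings of the IEEE International Symposium on Information Theory},
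2007.

\end{thebibliography}

\end{document}
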